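# Probabilistic Cell Decomposition Beyond Semi-Algebraic Obstacles: An Integral Test for Completeness and a Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Cell Decomposition (PCD) plans paths by refining a partition of $[0,1]^n$ into boxes. Lingelbach's completeness theorem for PCD assumes semi-algebraic obstacles and gives no convergence rate. We consider arbitrary closed obstacles. Let $V(\delta)$ be the volume of the free configurations closer than $\delta$ to an obstacle. We prove that PCD is probabilistically complete if $\int_0(\ln V(\delta)/\ln\delta)^2\,d\delta/\delta$ diverges. If $V(\delta)=O(\delta^\alpha)$ with $\alpha>0$, as in the semi-algebraic case, and a path of clearance $\varepsilon$ exists, then the failure probability after $k$ iterations is $\exp(-\Omega(\ln^2k/\ln(1/\varepsilon)))$ for large $k$. In the plane, under worst-case path checking, neither the test nor this uniform rate can be improved. The positive results also allow free samples from path checking to be stored, provided that those closer than $\varepsilon$ to a new colliding sample in their cell are dropped.

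## I. Introduction

In path planning, a start and a goal configuration have to be joined by a continuous path that avoids obstacles. The obstacles in configuration space are usually accessible only through a collision checker, so practical planners rely on sampling. Their basic guarantee is probabilistic completeness: on a solvable query, the failure probability tends to zero. For Probabilistic Roadmaps (PRM) and Rapidly-exploring Random Trees (RRT), a path with positive clearance is enough to make it decay exponentially [3], [4].

Probabilistic Cell Decomposition (PCD) was introduced by Lingelbach [1]. The main theorem of [2] states that PCD is probabilistically complete under two assumptions. The obstacles must be semi-algebraic, and free samples found during path checking must be discarded. No rate is given, and the second assumption is left as an open problem. We know of no later strengthening of that theorem.

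We strengthen it in three ways. Semi-algebraicity is replaced by an integral test on the volume of the free space near the obstacles. The failure probability after $k$ iterations is bounded explicitly. Samples from path checking may be stored, subject to any positive distance threshold.

As in [2], the graph search, the local paths and the reported collisions are arbitrary. In this model the test and the rate are optimal in the plane, and the threshold cannot be zero. In particular, unlike PRM and RRT, PCD with worst-case path checking can fail although a path with positive clearance exists.

Section II describes the algorithm. Section III discusses the difficulties and then states and proves the results.

## II. Probabilistic Cell Decomposition

### A. Notation

Let $\mathcal C=[0,1]^n$, $n\ge2$, with the maximum-norm distance $d$ and Lebesgue measure $\mu$. The obstacle set $\mathcal C_{\rm obst}\subset\mathcal C$ is closed and nonempty. The configurations $q_{\rm start}$ and $q_{\rm goal}$ are free.

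PCD maintains a binary tree with root $\mathcal C$. Its nodes are closed axis-parallel boxes, called *cells*, and its leaves form the current decomposition. Each sample is *held* by exactly one leaf that contains it. A leaf is *possibly free* if it holds only free samples, *possibly occupied* if it holds only colliding samples, and *mixed* otherwise.

The graph $\mathcal G$ joins two possibly free leaves if their common boundary has positive $(n-1)$-measure. A *channel* is a path in $\mathcal G$ from the leaf holding $q_{\rm start}$ to the leaf holding $q_{\rm goal}$.

### B. The Basic Algorithm

Initially the root holds $q_{\rm start}$ and $q_{\rm goal}$. One *iteration* has two parts.

- **⟨a⟩** While a channel exists, select one and call `checkPath`. If the check succeeds, stop. Otherwise split the mixed cell.
- **⟨b⟩** Draw one uniform *random sample* in each possibly occupied leaf, independently. Split the mixed cells.

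**Path checking.** `checkPath` builds a continuous path from $q_{\rm start}$ to $q_{\rm goal}$ through the channel and decides exactly whether it is free. If it is not, `checkPath` may first insert finitely many free configurations of the path into cells of the channel. We call these *path samples*. It then inserts one colliding configuration $c$ of the path into a cell of the channel. The path samples of that cell at distance less than $h$ from $c$ are deleted.

The threshold $h\in[0,\infty]$ is our only addition. For $h=\infty$ path samples have no effect, and we obtain the algorithm of [2]. For $h=0$ all of them are kept, as in [1].

**Splitting.** Pair the new sample with the nearest sample of opposite type in its cell. Whether "nearest" refers to the Euclidean or the maximum norm will not matter. Write the pair as $(f,c)$ with $f$ free, and call $r=d(f,c)$ the *gap*. Choose $i$ with $|f_i-c_i|=r$ and *cut* the cell at $(f_i+c_i)/2$ in dimension $i$. Repeat while the piece holding the new sample is mixed. Ties are resolved by a fixed rule.

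An *implementation* specifies the choices made in ⟨a⟩. They may depend measurably on the whole past of the execution.

## III. Probabilistic Completeness

**Definition 1.** Let $P_{\rm Succ}(k)$ be the probability that PCD succeeds within $k$ iterations. PCD is *probabilistically complete* for an obstacle set if $P_{\rm Succ}(k)\to1$ for every solvable query.

### A. Challenges

**Branching.** One free sample close to an obstacle can give rise to many thin, possibly occupied cells across a feasible path. The argument in [2] uses semi-algebraicity to make such samples rare. For general obstacles they need not be rare, even in very thin cells.

**Worst-case collisions.** The implementation decides where collisions are reported, and it can postpone them. Hence we must bound the total number of blocking cells, not only their depth in the tree.

**Global hypothesis.** We assume only that little free volume in $\mathcal C$ lies near the obstacles. A small cell may lie entirely in this exceptional set.

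### B. Notation

Put
$$\mathcal E_\delta=\{q\in\mathcal C:0<d(q,\mathcal C_{\rm obst})<\delta\},\qquad V(\delta)=\mu(\mathcal E_\delta)>0 .$$
Let $\gamma$ be a free path from $q_{\rm start}$ to $q_{\rm goal}$. For $h>0$ we fix
$$0<\varepsilon\le\min\{1/3,\ h,\ d(\gamma,\mathcal C_{\rm obst})\},\tag{1}$$
and put $L=\ln(1/\varepsilon)\geq 1$, $p=(\varepsilon/8)^n$ and $\eta=\varepsilon p^3$. The *size* of a cell $\kappa$ with side lengths $w_1,\dots,w_n$ is
$$B(\kappa)=\prod_{i=1}^n(1+w_i/\eta).$$
Constants in $O(\cdot)$ depend only on $n$ unless stated otherwise.

Two facts are used throughout. Both pieces of a cut with gap $r$ have width at least $r/2$ in the cut dimension. A cut whose free sample is not a random sample has gap at least $\varepsilon$.

### C. Outline

We attach each blocking cell to a grid point near $\gamma$ and group its samples into *runs*. The runs form a family tree. If cells are weighted by $\mu^\theta$, the successors of a run have total relative weight $O(1/\theta)$. On the other hand, a typical run multiplies $B^\lambda$ by $O(1/\lambda)$ in expectation. So $B^\lambda\mu^\theta$ contracts when $\lambda\theta$ is a large constant, whatever the obstacles are.

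A third factor, built from the strong maximal function, converts this contraction into a bound on the probability of sampling $\mathcal E_\delta$. Constant exponents give the rate, and exponents that vary with the scale give the integral test. Planar examples then show sharpness.

### D. Proof

**Proposition 1.** *Let $h>0$, let a free path exist, and suppose that*
$$\int_0^{1/e}\Big(\frac{\ln V(\delta)}{\ln\delta}\Big)^2\,\frac{d\delta}{\delta}=\infty.\tag{2}$$
*Then $P_{\rm Succ}(k)\to1$ for every implementation.*

**Proposition 2.** *There is $C=C(n)\ge1$ such that, for every closed obstacle set, every $\varepsilon$ as in (1), every implementation and every $k\ge\varepsilon^{-C}$,*
$$1-P_{\rm Succ}(k)\le k\big(\sqrt{V(\delta_k)}+\delta_k\big),\qquad \delta_k=\exp\Big(-\frac{\ln^2k}{C^2L}\Big).\tag{3}$$
*In particular, suppose $V(\delta)\le c_0\delta^\alpha$ for all $\delta\le1$, where $c_0\ge1$ and $0<\alpha\le1$. Then for $k\ge k_0=\varepsilon^{-8C^2/\alpha}$,*
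$$1-P_{\rm Succ}(k)\le2\sqrt{c_0}\,\exp\Big(-\frac{\alpha\ln^2k}{4C^2L}\Big),\tag{4}$$
*and the expected number of iterations is at most $k_0+5\sqrt{c_0}$.*

The boundary of a semi-algebraic set lies in the zero set of a nonzero polynomial. The $\delta$-neighborhood of such a zero set has volume at most a constant times $\delta$ in $\mathcal C$ [5]. Thus (2) and (4), with $\alpha=1$, apply in the setting of [2]. They also apply, with some $\alpha>0$, whenever the obstacle boundary has upper box dimension less than $n$. For (2), even $V(\delta)\le\exp(-\sqrt{\ln(1/\delta)})$ for small $\delta$ is enough.

**Proposition 3.** *Let $n=2$ and $h=\infty$.*

*(a) Let $\psi:(0,1)\to(0,1)$ be nondecreasing, and suppose that the integral in (2) is finite with $\psi$ in place of $V$. Then there are a closed obstacle set with $V(\delta)\le\psi(\delta)$ for all small $\delta$, a query with a path of clearance $1/10$, and an implementation, such that $\lim_kP_{\rm Succ}(k)<1$.*

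*(b) There is an absolute constant $C'$ with the following property. For each $\varepsilon\le1/25$ and $k\ge1/\varepsilon$ there are a semi-algebraic obstacle set with $V(\delta)\le4\sqrt\delta$, a query with a path of clearance $\varepsilon$, and an implementation, such that $1-P_{\rm Succ}(k)\ge\exp(-C'\ln^2k/L)$.*

**Proposition 4.** *For $h=0$ there are a solvable planar query with one rectangular obstacle and an implementation that never succeeds.*

We first prove Propositions 1 and 2, assuming (1). Lemma 1, Lemma 3(b) and the halving argument in Lemma 5 adapt observations from [2].

#### *Every unsuccessful iteration samples a cell attached to a grid point near $\gamma$*

**Lemma 1.** *Part ⟨a⟩ always terminates. If it does so without success, some possibly occupied leaf meets $\gamma$.*

*Proof.* During ⟨a⟩ there is a fixed finite set of free random samples, each at positive distance from $\mathcal C_{\rm obst}$. So all gaps are at least some $r_0>0$. Each cut lowers the sum of the side lengths by at least $r_0/2$, so only finitely many cuts occur. A failed check without a cut turns a possibly free leaf into a possibly occupied one. Hence ⟨a⟩ terminates.

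Suppose all leaves meeting $\gamma$ are possibly free, and let $q\in\gamma$. Near $q$, each orthant at $q$ within $\mathcal C$ lies in one leaf, and every leaf containing $q$ contains such an orthant. Orthants differing in one sign lie in equal or adjacent leaves. So all leaves containing $q$ belong to one component of $\mathcal G$. Since leaves are closed, this component is locally constant along $\gamma$. Thus a channel exists. ∎

Let $0<\rho\le\varepsilon/16$; its value is fixed in (5). Let $Z$ be the set of points of $\rho\mathbb Z^n\cap\mathcal C$ within distance $\rho$ of $\gamma$. Then $|Z|\le(2/\rho)^n$.

**Definition 2.** A side of a cell is *thin* if it is shorter than $\rho$, and *thick* otherwise. A cell $\prod[a_i,b_i]$ *fits* $z\in Z$ if $z_i\in[a_i,b_i)$ for each thick side and $d(z_i,[a_i,b_i])\le\rho$ for each thin side. It is a *$z$-cell* if it and all its ancestors fit $z$. A cut is *wide* if its gap is at least $2\rho$.

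A wide cut divides a thick side into two thick sides. So it leaves the thin sides unchanged, and exactly one piece of a $z$-cell is again a $z$-cell.

**Lemma 2.** *Every cell that meets $\gamma$ is a $z$-cell for some $z\in Z$.*

*Proof.* Let $q$ be a point of $\gamma$ in the cell. For each $i$, let $[a,b]$ be the last thick $i$-th side on the branch from the root to the cell. It contains $q_i$, so $[a,b)$ contains a multiple $z_i$ of $\rho$ with $|z_i-q_i|\le\rho$. Earlier sides contain $[a,b]$. Later sides are thin and contain $q_i$. ∎

We fix $z$ until the end of Lemma 8.

**Lemma 3.** *Let $R$ be a possibly occupied $z$-cell holding the sample set $S$, and let $x$ be uniform in $R$. Let $i$ be the dimension of a longest side, and put $\Delta=\min_{c\in S}|x_i-c_i|$.*

*(a) Side $i$ is thick, and for $\lambda\ge2$,*
$$\mathbb P(\Delta<2\rho)\le\frac{8|S|\rho}{\varepsilon},\qquad \mathbb E\Big(1+\frac{\Delta}{4\eta}\Big)^{-\lambda}\le\frac{32|S|\eta}{\varepsilon\lambda}.$$

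*(b) With probability at least $p$, the sample $x$ is free and none of the resulting possibly occupied pieces is a $z$-cell.*

*Proof.* The cell $R$ contains a point $q$ with $d(q,z)\le\rho$, so $d(q,\mathcal C_{\rm obst})\ge7\varepsilon/8$. It also contains a colliding sample. Its longest side therefore exceeds $\varepsilon/2$, and $x_i$ has density at most $2/\varepsilon$. Summing over $c\in S$ gives (a), because $\int_{\mathbb R}(1+|s|/(4\eta))^{-\lambda}ds=8\eta/(\lambda-1)$.

With probability at least $p$ we have $d(x,q)\le\varepsilon/8$. Then $x$ is free and all gaps are at least $3\varepsilon/4$. Every piece cut off has distance at least $3\varepsilon/8$ from $x$, and hence at least $\varepsilon/4-\rho>\rho$ from $z$. ∎

#### *A run reduces the size of its cell*

**Definition 3.** A *run* starts at a possibly occupied $z$-cell $Q$, its *head*. Put $R_1=Q$. Let $x_a$ be the next random sample drawn in $R_a$, and let $S_a$ and $\Delta_a$ be as in Lemma 3.

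- If $x_a$ collides, put $R_{a+1}=R_a$.
- If $x_a$ is free and $\Delta_a<2\rho$, the run ends *irregularly*.
- If $x_a$ is free and $\Delta_a\ge2\rho$, all ensuing cuts are wide, so exactly one resulting leaf is a $z$-cell. If it is possibly occupied, it becomes $R_{a+1}$. Otherwise we call it $F$, and the run ends *regularly*.

The last sample is denoted by $x_\tau$. A head is *fresh* if it holds exactly one sample.

Runs have the following properties.

- **(R1)** Given the earlier samples, each sample ends the run with probability at least $p$, by Lemma 3(b).
- **(R2)** All $R_a$ have the same thin sides as $Q$. Given the earlier samples, the thin coordinates of $x_a$ are uniform on these sides. They are independent of its thick coordinates, and hence of $\Delta_a$.
- **(R3)** $|S_a|\le a|S_1|$.

**Lemma 4.** *Let $Q$ be fresh. Let $\varphi\ge0$ be a bounded function of the thin coordinates of $Q$, with mean $\bar\varphi$ on $Q$. For $\lambda\ge8n+4$,*
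$$\mathbb E\Big[\varphi(x_\tau)\Big(\frac{B(F)}{B(Q)}\Big)^{\lambda};\ \text{regular end}\Big]\le\frac{C_1}{\lambda}\,\bar\varphi,\qquad C_1=64+16n(1+2^{4n+1}).$$

*Proof.* Write $\beta=B(F)/B(Q)$. We divide the event of a regular end into two cases.

*Case 1: some side that was cut during the run has length $w<\eta$ in $F$.* Let the last cut of this side be caused by $x_b$. Its gap is at least $\Delta_b$, so
$$\beta\le\frac{w+\eta}{w+\eta+\Delta_b/2}\le\Big(1+\frac{\Delta_b}{4\eta}\Big)^{-1}.$$
This case therefore contributes at most
$$\mathbb E\sum_{b\le a\le\tau}\varphi(x_a)\Big(1+\frac{\Delta_b}{4\eta}\Big)^{-\lambda}.$$
By (R2), the factor $\varphi(x_b)$ averages to $\bar\varphi$ independently of $\Delta_b$. Given $x_1,\dots,x_b$, the sum of $\varphi(x_a)$ over $b<a\le\tau$ has mean at most $\bar\varphi/p$. By Lemma 3(a), (R1) and (R3), the contribution is at most
$$\frac{2\bar\varphi}{p}\sum_{b\ge1}(1-p)^{b-1}\frac{32b\eta}{\varepsilon\lambda}=\frac{64\bar\varphi}{\lambda}.$$

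*Case 2: all sides that were cut have length at least $\eta$ in $F$.* Put $u=\mu(F)/\mu(Q)$. The function $(w+\eta)^2/w$ increases for $w\ge\eta$, so $\beta^2\le u$.

For each thick side of $Q$, divide the distance of the corresponding coordinate of $x_1$ from the nearer end by the side length. Let $\xi$ be the least of these ratios. We claim that $u\le1-\xi/2$.

If $x_1$ is free, the first cut is in a thick side and lies midway between $x_1$ and another point of $Q$. Both pieces then have relative volume at least $\xi/2$, and thus at most $1-\xi/2$. If $x_1$ collides, some later cut of a thick side separates it from $F$, so $u\le1-\xi$. This proves the claim. Summing over the at most $2n$ ends also gives $\mathbb Ee^{-\lambda\xi/8}\le16n/\lambda$.

For $2\le a\le\tau$, let $U_a$ be the supremum of $\mu(P)/\mu(Q)$ over boxes $P\subset R_a$ whose interior avoids $x_2,\dots,x_{a-1}$. Put $U_a=0$ for $a>\tau$. Then $U_a$ is determined before $x_a$ is drawn. If $\tau\geq2$ then $u\le U_\tau$, because $F$ holds no earlier sample. By (R2), this case contributes at most
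$$\bar\varphi\ \mathbb E\Big[e^{-\lambda\xi/8}\Big(1+\sum_{a\ge2}U_a^{\lambda/4}\Big)\Big].$$

We bound the sum by a standard net argument. For $j\ge1$, divide $Q$ into a grid of $N^n$ congruent test boxes, where $N=2^{j+1}$. A box in $Q$ of relative volume above $2^{-j}$ has all relative side lengths above $2/N$, so it contains a test box. As long as a test box lies in $R_b$, its interior receives $x_b$ with conditional probability at least $N^{-n}$. Therefore
$$\sum_{a\ge2}\mathbb P(U_a>2^{-j}\mid x_1)\le\sum_{a\ge2}N^n(1-N^{-n})^{a-2}=2^{2n(j+1)}.$$
Since $\lambda/4\ge2n+1$, it follows that
$$\sum_{a\ge2}\mathbb E[U_a^{\lambda/4}\mid x_1]\le\sum_{j\ge1}2^{-(j-1)(2n+1)}2^{2n(j+1)}=2^{4n+1}.$$
Adding the two cases proves the lemma. ∎

#### *The successors of a run are few and lie next to its last sample*

The *successors* of a run are the $z$-cells below $R_\tau$ that are the first on their branch to be possibly occupied after $x_\tau$ is drawn. Each successor is the head of a new run. After a regular end, successors arise only from collisions reported by `checkPath`, so they are fresh.

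Until a possibly occupied $z$-cell first appears, no $z$-cell holds a random sample, so all cuts of $z$-cells are wide. There is thus at most one possibly occupied $z$-cell with no ancestor that was possibly occupied. It is fresh and has no thin side, and we make it the *first head*. By induction on depth, every possibly occupied $z$-cell belongs to exactly one run.

**Lemma 5.** *Let $f=x_\tau$. Put $P=F$ after a regular end and $P=R_\tau$ otherwise. For every implementation, the successors $Q'$ lie in $P$ and have the following properties.*

*(a) $\sum_{Q'}(\mu(Q')/\mu(P))^\theta\le5n/\theta$ for $0<\theta\le1$.*

*(b) If $t\ge1$ and $d(f,\mathcal C_{\rm obst})\ge e^{-t}$, there are at most $6nt$ successors.*

*(c) If the $i$-th side $I$ of $Q'$ is thin, then $d(f_i,I)\le|I|$.*

*Proof.* Follow the nested cells below $P$ that hold $f$. Every successor lies in a piece cut off from one of them. Such a piece holds no free random sample, so all cuts in it are wide until a possibly occupied cell is reached. It therefore contains at most one successor, which has the same thin sides as the piece.

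Suppose the cut producing the piece does not use $f$. Then it is wide. If the piece is a $z$-cell, the remaining cell of $f$ is not, so this accounts for at most one successor. Its thin sides contain the corresponding coordinates of $f$.

Now suppose the cut uses $f$, has gap $r$, and is in dimension $i$. The piece has width at least $r/2$ and distance $r/2$ from $f$ in that dimension. Its other sides contain the coordinates of $f$. This proves (c).

Each cut using $f$ at least halves the distance from $f$ to one of the $2n$ faces of its cell. So the $j$-th such cut at a given face removes a piece of volume at most $2^{1-j}\mu(P)$ and has gap at most $2^{1-j}$. The sum in (a) is thus at most $1+2n/(1-2^{-\theta})\le5n/\theta$. The number in (b) is at most $1+2n(1+t/\ln2)\le6nt$. ∎

For a function $u$ on $\mathcal C$, let $\mathcal Mu(x)$ be the supremum of the means of $|u|$ over axis-parallel boxes $P$ with $x\in P\subset\mathcal C$. The strong maximal theorem [6] states that $\|\mathcal Mu\|_2\le c_n\|u\|_2$ for a constant $c_n\ge1$.

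Call a bounded Borel function $G\ge0$ *admissible* if $\mathcal MG\le2c_nG$ everywhere. The constant $1$ is admissible. For $J\subset\{1,\dots,n\}$, let $G_J$ be obtained by integrating $G$ over $[0,1]$ in each coordinate outside $J$. Let $J(Q)$ be the set of thin dimensions of $Q$, and let $g(Q)$ be the mean of $G_{J(Q)}$ on $Q$. Put $A=2^{n+1}c_n$.

**Lemma 6.** *(a) For each $\delta$ there is an admissible $G\ge\mathbf 1_{\mathcal E_\delta}$ with $\int G\le2\sqrt{V(\delta)}$.*

*(b) If $G$ is admissible, every successor $Q'$ of a run satisfies $g(Q')\le A\,G_{J(Q')}(x_\tau)$.*

*(c) If $G$ is admissible, a run with head $Q$ satisfies $\mathbb E\sum_{a\le\tau}G_{J'}(x_a)\le g(Q)/(p\rho^n)$ for every $J'\supset J(Q)$.*

*Proof.* (a) We use the iteration of Rubio de Francia [7]:
$$G=\sum_{j\ge0}(2c_n)^{-j}\mathcal M^j\mathbf 1_{\mathcal E_\delta}.$$
This function is at most $2$, and subadditivity of $\mathcal M$ makes it admissible. Moreover $\int G\le\|G\|_2\le2\sqrt{V(\delta)}$.

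(b) Let $J'=J(Q')$. For $i\in J'$, extend the $i$-th side of $Q'$ just enough to contain the $i$-th coordinate of $x_\tau$. By Lemma 5(c), this at most doubles it. Replace the other sides by $[0,1]$. Then $g(Q')$ is at most $2^n$ times the mean of $G$ on the resulting box. Hence $g(Q')\le AG(x)$ for every $x\in\mathcal C$ that agrees with $x_\tau$ on $J'$. Integrate over the other coordinates.

(c) The thick sides of $R_a$ have length at least $\rho$. By (R2), the conditional mean of $G_{J'}(x_a)$ is therefore at most $\rho^{-n}g(Q)$. Now apply (R1). ∎

#### *A weighted sum over the runs contracts*

Fix $t\ge L$ and $\delta=e^{-t}$. Put
$$K=20nAC_1,\quad M=\Big\lceil\frac tp\Big\rceil,\quad D=\frac{20nAt}{p},\quad \rho=\frac{\varepsilon p^2}{320nAtDM},\quad H=\frac{48\cdot2^n\,nAtD}{p\rho^n}.\tag{5}$$
The logarithms of $M$, $D$, $1/\rho$ and $H$ are $O(L+\ln t)$.

**Definition 4.** The first head is *tame*. A successor is tame if it holds at most $M$ samples and its parent run has a tame head and draws no sample in $\mathcal E_\delta$. A run is tame if its head is. An *overflow* occurs if some successor of a tame run holds more than $M$ samples. Sample counts refer to the moment a head is created.

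The *level* $\ell(\kappa)$ of a cell is the least integer $\ell\ge0$ with $\mu(\kappa)\ge\exp(-2^\ell L)$. All cuts above a tame head have gap at least $\delta$. Its volume is thus at least $(\delta/2)^n\ge e^{-2nt}$, and its level is at most
$$\ell^*=\lceil\log_2(2nt/L)\rceil.$$
The *type* of a head $Q$ is the pair $(J(Q),\ell(Q))$.

A *profile* is a choice of numbers $\theta_0,\dots,\theta_{\ell^*}\in[1/t,1]$. Given a profile, let $W=1$ for the first head. For a tame successor $Q'$ of the run with head $Q$, put $\theta=\theta_{\ell(Q)}$ and
$$\frac{W(Q')}{W(Q)}=\begin{cases}\Big(\dfrac{B(Q')}{B(Q)}\Big)^{K/\theta}\Big(\dfrac{\mu(Q')}{\mu(Q)}\Big)^{\theta}&\text{if the types agree},\\[2mm] 1/H&\text{otherwise.}\end{cases}$$
For admissible $G$, put $\Phi(Q)=W(Q)g(Q)$ if $Q$ is fresh, and $\Phi(Q)=D\,W(Q)g(Q)$ otherwise.

Let $\Lambda_\ell(Q)$ be the difference between the largest and smallest value of $\ln B$ on the cells of level $\ell$ among $Q$ and its ancestors. It is zero if there are no such cells. Since $B$ decreases along a branch,
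$$\sum_\ell\Lambda_\ell(Q)\le\ln B(\mathcal C)=O(L).\tag{6}$$
The type changes at most $n+\ell^*$ times above a tame head. Telescoping within each level gives
$$1\ge W(Q)\ge H^{-n-\ell^*}\exp\Big(-\sum_{\ell\le\ell^*}\Big(\frac{K\Lambda_\ell(Q)}{\theta_\ell}+\theta_\ell2^\ell L\Big)\Big).\tag{7}$$

Runs overlap in time, so we specify the order in which randomness is revealed. Number the heads $Q_1,Q_2,\dots$ in order of creation. Let $\omega_1,\omega_2,\dots$ be independent sequences of independent uniform points in $[0,1]^n$. The $j$-th run takes its samples from $\omega_j$, rescaled to its current cell. Let $\omega_0$ contain all other randomness. This does not change the law of the execution.

Put $\mathcal F_j=\sigma(\omega_0,\dots,\omega_j)$. The existence of $Q_j$, its samples and its ancestry are determined by $\mathcal F_{j-1}$. Its entire run is determined by $\mathcal F_j$, because ⟨a⟩ never alters a possibly occupied leaf. If PCD succeeds during a run, we complete the run virtually. Let $\Phi_j=\Phi(Q_j)$ if $Q_j$ exists and is tame, and $\Phi_j=0$ otherwise.

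**Lemma 7.** *For every profile and admissible $G$ there are $\mathcal F_j$-measurable $Y_j\ge0$ such that, for all $j$ and $m$,*
$$\mathbb E[Y_j\mid\mathcal F_{j-1}]\le\tfrac12\Phi_j,\qquad\sum_{j\le m}\Phi_j\le\int G+\sum_{j\le m}Y_j.\tag{8}$$
*Consequently $\mathbb E\sum_j\Phi_j\le2\int G$. If $G=1$, then $Y_j\le6nAtD$.*

*Proof.* Put $Y_j=0$ unless $Q=Q_j$ exists and is tame. In that case write $J=J(Q)$, $W=W(Q)$, $g=g(Q)$ and $\theta=\theta_{\ell(Q)}$. We bound the total $\Phi$ of the tame successors by three terms and let $Y_j$ be their sum. All means below are conditional on $\mathcal F_{j-1}$.

*Successors of a different type.* By Lemmas 5(b) and 6(b), they contribute at most
$$\frac{6ntDAW}{H}\sum_{J'\supset J}G_{J'}(x_\tau).$$
By Lemma 6(c) and the choice of $H$, the mean is at most $Wg/8$.

*Successors of the same type after an irregular end.* By Lemmas 5(a) and 6(b), they contribute at most
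$$5ntDAW\,G_J(x_\tau)\,\mathbf 1_{\rm irregular}.$$
By Lemma 3(a) and (R1)–(R3), the mean is at most
$$5ntDAWg\sum_{a\ge1}(1-p)^{a-1}\frac{8aM\rho}{\varepsilon}=\frac{Wg}8.$$

*Successors of the same type after a regular end.* They are fresh and lie in $F$, so they contribute at most
$$\frac{5nAW}{\theta}\,G_J(x_\tau)\Big(\frac{B(F)}{B(Q)}\Big)^{K/\theta}\mathbf 1_{\rm regular}.$$
If $Q$ is fresh, Lemma 4 bounds the mean by $5nAC_1Wg/K=Wg/4$. Otherwise (R1) and (R2) bound it by $5nAtWg/p=DWg/4$.

The three means add up to at most $\Phi_j/2$. The first head has $\Phi=\int G$, and every other tame head is a successor of an earlier tame run. This proves (8). The $\Phi_j$ are bounded, so taking expectations and letting $m\to\infty$ gives the bound on their sum. For $G=1$, the first term is at most $1/8$, and the other two together are at most $5nAtD$. ∎

**Lemma 8.** *(a) For every profile and $w>0$, the probability that a tame run with $W(Q)\ge w$ draws a sample in $\mathcal E_\delta$ is at most $4\sqrt{V(\delta)}/(p\rho^nw)$.*

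*Moreover, there is a number $\Gamma=\exp(O(\sqrt{Lt}))$ such that:*

*(b) some tame run draws a sample in $\mathcal E_\delta$ with probability at most $\Gamma\sqrt{V(\delta)}$;*

*(c) an overflow occurs with probability at most $\Gamma\delta$;*

*(d) the tame runs draw more than $\Gamma$ samples in total with probability at most $\Gamma\delta$.*

*Proof.* (a) Take $G$ from Lemma 6(a). By Lemma 6(c) with $J'=\{1,\dots,n\}$, such a run samples $\mathcal E_\delta$ with conditional probability at most $g(Q)/(p\rho^n)\le\Phi(Q)/(p\rho^nw)$. Sum over the runs and use Lemma 7.

For the other parts, take the constant profile $\theta_\ell=\sqrt{L/t}$. We have $\sum_{\ell\le\ell^*}2^\ell L\le8nt$ and
$$(n+\ell^*)\ln H=O\big(L(1+\ln(t/L))^2\big)=O(\sqrt{Lt}).$$
By (6) and (7), all tame heads satisfy $W\ge w$ for a fixed number $w=\exp(-O(\sqrt{Lt}))$. So (b) follows from (a). From now on let $G=1$. By Lemma 7, the expected number of tame runs is at most $2/w$.

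(c) Let $c$ be the oldest sample of a successor that causes an overflow. Either $c$ is the sample of a tame fresh head, or it was drawn in a tame run. The expected number of such samples is at most $(2/w)(1+1/p)$.

After $c$ was inserted, the leaf holding it received at least $M$ random samples and remained a $z$-cell. For each candidate $c$, Lemma 3(b) bounds the conditional probability of this by $(1-p)^M\le\delta$. An overflow thus has probability at most $4\delta/(pw)$.

(d) Put $b=6nAtD$. Since $e^y\le1+3y/2$ on $[0,1/2]$, Lemma 7 shows that
$$\exp\Big(\frac1{2b}\sum_{j\le m}\big(Y_j-\tfrac34\Phi_j\big)\Big)$$
is a supermartingale starting at $1$. Let $N=\lceil4(1+2bt)/w\rceil$. If there are at least $N$ tame runs, then by (8) the exponent reaches $(Nw/4-1)/(2b)\ge t$. By Ville's maximal inequality, this has probability at most $\delta$.

By (R1), each of the first $N$ tame runs draws more than $M$ samples with probability at most $\delta$. So the total exceeds $NM$ with probability at most $(N+1)\delta$. All factors that occurred are $\exp(O(\sqrt{Lt}))$. ∎

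#### *PCD succeeds at the stated rate, and almost surely under the integral test*

*Proof of Proposition 2.* Suppose that none of the events in Lemma 8(b)–(d) occurs for any $z\in Z$. By induction, all runs are then tame, and together they draw at most $|Z|\Gamma$ samples. By Lemmas 1 and 2, every unsuccessful iteration draws one of these samples. Hence for $k>|Z|\Gamma$,
$$1-P_{\rm Succ}(k)\le2|Z|\Gamma\big(\sqrt{V(\delta)}+\delta\big).$$
Choose $C\geq1$ with $2|Z|\Gamma\le\exp(C\sqrt{Lt})$ for all $t\ge L\ge1$. Taking $t=\ln^2k/(C^2L)$ gives (3).

For $k\ge k_0$ we have $\alpha\ln^2k/(4C^2L)\ge2\ln k$. So (3) implies (4), and the right side of (4) is at most $2\sqrt{c_0}\,k^{-2}$. Summing over $k$ bounds the expectation. ∎

*Proof of Proposition 1.* Here constants may depend on $n$ and $\varepsilon$. For $j\ge1$, use the construction above with $t=2^jL$, so that $\ell^*=j+O(1)$. Put $\delta^{(j)}=\exp(-2^jL)$ and $v_j=-\ln V(\delta^{(j)})$. Since $V$ is monotone, (2) is equivalent to
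$$\sum_j2^{-j}v_j^2=\infty.\tag{9}$$

For a tame head put $s(Q)=\sum_{\ell\le\ell^*}\sqrt{2^\ell\Lambda_\ell(Q)}$. Consider all profiles with values in $\{1,1/2,\dots,2^{-j}\}$. There are $e^{O(j^2)}$ of them. Given $Q$, let $\theta_\ell$ be the least of these values that is at least $\min\{1,\sqrt{\Lambda_\ell(Q)/2^\ell}\}$. Then
$$\frac{\Lambda_\ell(Q)}{\theta_\ell}\le\sqrt{2^\ell\Lambda_\ell(Q)}+\Lambda_\ell(Q),\qquad\theta_\ell2^\ell\le2\sqrt{2^\ell\Lambda_\ell(Q)}+2^{\ell-j}.$$
By (6) and (7), this profile gives $W(Q)\ge\exp(-K's(Q)-O(j^2))$, where $K'=K+2L$.

Let $\mathcal B_j$ be the event that, for some $z$, a tame run with $K's(Q)\le v_j/4$ samples $\mathcal E_{\delta^{(j)}}$. Lemma 8(a) and a union bound over $z$ and the profiles give
$$\mathbb P(\mathcal B_j)\le\exp(O(j^2)-v_j/4).$$
This is summable over the $j$ with $v_j\ge j^3$. By Lemma 8(c), an overflow for some $z$ has probability at most $\exp(O(2^{j/2})-2^jL)$, which is also summable. By the Borel–Cantelli lemma, almost surely the following holds for all large $j$: there is no overflow, and $\mathcal B_j$ fails if $v_j\ge j^3$.

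Now suppose that PCD never succeeds. By Lemma 1, each iteration samples a possibly occupied leaf meeting $\gamma$. By Lemmas 2 and 3(b), each such leaf is almost surely cut eventually. So infinitely many cells meet $\gamma$, and König's lemma gives an infinite branch of such cells. Define $\Lambda_\ell$ for this entire branch as before. Then $\sum_\ell\Lambda_\ell\le\ln B(\mathcal C)$.

The gaps along the branch sum to at most $2n$, so they tend to zero. Hence, for every $j$, some random sample drawn in a cell of the branch lies in $\mathcal E_{\delta^{(j)}}$. Take the first one. By Lemma 2, it belongs to a run for some $z$. The head $Q$ of this run and all cells of its ancestor runs lie on the branch. For large $j$ there is no overflow, so $Q$ is tame. It follows that $v_j\le j^3+4K's(Q)$, and therefore
$$2^{-j/2}v_j\le2^{-j/2}j^3+4K'\sum_{\ell\le j+O(1)}2^{-(j-\ell)/2}\sqrt{\Lambda_\ell}.$$
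The last sum is the convolution of a summable sequence with a square-summable one. By Young's inequality, the right side is square-summable in $j$. This contradicts (9), so PCD succeeds almost surely. ∎

#### *In the plane, neither the test nor the rate can be improved*

Let $n=2$, $h=\infty$, $q_{\rm start}=(0,0)$ and $q_{\rm goal}=(1,0)$. Let $\varepsilon\le1/10$ and $0<a_0\le\varepsilon/2$. Take a finite or infinite sequence of integers $(m_\nu)_{0\le\nu<\nu^*}$ with
$$m_\nu\ge256,\qquad\sum_\nu\frac{256}{m_\nu}\le\ln\frac1{5\varepsilon}.\tag{10}$$
The interval of generation $0$ is $[1/2,1/2+a_0]$. Divide each interval of generation $\nu<\nu^*$ into $8^{2m_\nu+1}$ equal parts, of length $a_{\nu+1}$. The odd-numbered parts are the intervals of generation $\nu+1$.

Let $X$ be the closure of the set of all endpoints of these intervals, and put $\mathcal C_{\rm obst}=X\times[\varepsilon,1]$. The set $X$ contains all division points. The bottom edge of $\mathcal C$ is a path of clearance $\varepsilon$.

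There are $N_\nu=2^{-\nu}a_0/a_\nu$ intervals of generation $\nu$. They cover $X$ except for at most $2N_\nu$ earlier endpoints. So the $a_\nu$-neighborhood of $X$ has length at most $7a_\nu N_\nu$. Hence $X$ is a null set, and
$$V(\delta)\le2^{-\nu}\qquad\text{for }\delta\le a_\nu.\tag{11}$$

**Lemma 9.** *There is an implementation with $1-P_{\rm Succ}(4^{\nu-1})\ge a_0/60$ for every integer $\nu$ with $1\le\nu\le\nu^*$. Its choice of channels is arbitrary.*

*Proof.* Put $s_\nu=64/m_\nu\le1/4$ and $y_\nu=\frac15\prod_{i<\nu}(1-2s_i)$. Since $1-2s_i\ge e^{-4s_i}$, condition (10) gives $y_\nu\ge\varepsilon$.

We designate certain possibly free leaves as *reserves*. When designated, a reserve of generation $\nu$ has the form $I\times[0,b]$ and holds a single sample $(x,y)$. We require that $y\ge y_\nu$, that $b\le2y$, and that $x$ lies in the left half of a generation-$\nu$ interval contained in $I$. When a reserve is cut, the name passes to the piece holding its sample.

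*The first reserve.* The first check routes its path through $(1/2,1/3)$ and reports that point. This makes $[1/4,3/4]\times[0,1]$ possibly occupied and ends ⟨a⟩. With probability $a_0/20$, the sample in this cell lies in $[1/2,1/2+a_0/2]\times[1/5,1/4]$. The cut is then horizontal, and the lower piece is a reserve of generation $0$. We condition on this event.

*Offspring.* Consider a reserve of generation $\nu<\nu^*$. For $l=0,\dots,m_\nu$, put $e_l=a_\nu8^{-m_\nu-l}$ and choose $d_l\in[e_l,2e_l]$ with $x+d_l\in X$. This is possible because $e_l\ge8a_{\nu+1}$. The colliding points $(x+d_l,y)$ are the *targets* of the reserve, and they will be reported in this order.

Target $l$ causes a vertical cut at $x+d_l/2$. Since $d_{l+1}\le d_l/4$, the next target stays in the reserve. Call the piece cut off a *barrier*. For $l\ge1$ it equals $I_l\times[0,b]$, where
$$I_l=[x+d_l/2,\ x+d_{l-1}/2],\qquad24a_{\nu+1}\le|I_l|\le e_0<s_\nu\varepsilon .$$
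The interval $I_l$ lies in an interval of generation $\nu$. So the left halves of the generation-$(\nu+1)$ intervals contained in $I_l$ fill at least $1/8$ of it.

Suppose the next sample $(x',y')$ of the barrier has $x'$ in such a half and $y'\in[(1-2s_\nu)y,(1-s_\nu)y]$. The sample is almost surely free, and the cut is horizontal at height $(y+y')/2\le2y'$. The lower piece qualifies as a reserve of generation $\nu+1$. This event has probability at least $s_\nu/16=4/m_\nu$. We designate the new reserve on a subevent of probability exactly $4/m_\nu$.

*Scheduling.* Suppose that an uncut barrier or an unused target exists when a channel is selected. Let $\kappa$ be the barrier if there is one. Otherwise let it be the oldest reserve with an unused target. If $\kappa$ is a reserve in the channel, route the path through its next target and report that target.

Otherwise, let $x^*\in X$ be the abscissa of the sample of the barrier, or of the next target of the reserve. It is interior to the horizontal side of $\kappa$. The path must therefore cross the line $x=x^*$ at or above the top of $\kappa$, where the line is colliding. Report the crossing point. The cell receiving it cannot reach the bottom edge, so it is not a reserve.

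Thus PCD cannot succeed while an uncut barrier or an unused target exists. At most one barrier is created per iteration, and almost surely it is cut in ⟨b⟩ of that iteration.

*Counting.* The reserves explore a branching process whose offspring law in generation $\nu$ is $\mathrm{Bin}(m_\nu,4/m_\nu)$. Let $T_\nu$ be the size of its generation $\nu$. The offspring mean is $4$ and the variance is at most $4$. So $4^{-\nu}T_\nu$ has mean $1$ and variance at most $\sum_{i\ge1}4^{-i}=1/3$. Chebyshev's inequality gives $\mathbb P(T_\nu\ge4^{\nu-1})\ge1/3$. Before PCD can succeed, all these reserves must be created, each in a different unsuccessful iteration. ∎

*Proof of Proposition 3.* (a) Put $v(t)=-\ln\psi(e^{-t})$ and $n_j=\lceil2v(2^{j+6})\rceil$. The hypothesis gives $\sum_j2^{-j}n_j^2<\infty$. Take $\varepsilon=1/10$ and $a_0=1/20$. Form $(m_\nu)$ by concatenating, for $j\ge j_0$, blocks of $n_j$ terms equal to $\lceil2^j/n_j\rceil$. Condition (10) holds if $j_0$ is large.

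At the end of block $j$ we have $\nu\ge n_j$ and
$$\ln(1/a_\nu)\le\ln20+3\ln8\sum_{i\le j}2^{i+1}\le2^{j+5}.$$
For $2^{j+5}\le t\le2^{j+6}$, inequality (11) gives $V(e^{-t})\le2^{-n_j}\le\psi(e^{-t})$. By Lemma 9, PCD fails forever with probability at least $1/1200$.

(b) Put $\nu^*=1+\lceil\log_4k\rceil$, let all $m_\nu$ equal $m=\lceil512\nu^*/L\rceil$, and put $a_0=8^{-(2m+1)\nu^*}\le\varepsilon/2$. Condition (10) holds because $\nu^*\ge L/2$ and $\ln(1/(5\varepsilon))\ge L/2$.

Since $a_{\nu^*}=a_0^2$, the set $X$ consists of at most $2/a_0$ points in an interval of length $a_0$. The obstacle is therefore a finite union of segments, and for $\delta\le1$,
$$V(\delta)\le\min\{a_0+2\delta,\ 4\delta/a_0\}\le4\sqrt\delta.$$
Lemma 9 gives $1-P_{\rm Succ}(k)\ge a_0/60=\exp(-O(\ln^2k/L))$. ∎

#### *Without a threshold, stored samples can prevent termination*

*Proof of Proposition 4.* Let $\mathcal C_{\rm obst}=[0,1]\times[1/2,1]$, with start $(0,0)$ and goal $(1,0)$. We maintain two properties, both of which hold initially. First, a channel exists. Second, the start leaf is $[0,w]\times[0,1]$, and its samples other than $q_{\rm start}$ have abscissa at least $0.9w$.

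Put $a=w/100$. Route the path through the three free points $(w/2\pm2a,\,1/2-a)$ and $(w/2,\,1/2-3a)$, and then through $c=(w/2,1/2)$. Store the three points and report $c$. The cuts are at $x=w/2\pm a$ and then, in the middle strip, at $y=1/2-3a/2$.

The left, lower middle and right pieces are possibly free and consecutively adjacent. The right piece retains the old right face, and also the goal if the old leaf held it. So both properties hold again with $0.49w$ in place of $w$, and ⟨a⟩ never ends. ∎

## IV. Conclusion and Future Work

For every positive storage threshold, including the algorithm of [2], PCD is probabilistically complete for all closed obstacles that pass the test (2). If $V$ obeys a fixed power bound, the expected number of iterations is polynomial in $1/\varepsilon$ in fixed dimension, and the failure probability decays faster than any power of $k$. These bounds count iterations, not individual collision checks.

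Three questions remain open. Sharpness is proved only for $n=2$, and a weaker test may suffice in higher dimensions. The obstacle in Proposition 3(b) depends on $k$, so a faster asymptotic rate for each fixed semi-algebraic obstacle is not excluded. Finally, our negative results use deliberately unfavorable local paths. They do not decide whether the particular local planner of [1] is complete for all closed obstacles, or with $h=0$.
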